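\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Linear control systems on torus extensions of Lie groups: how many phases can be steered, and how fast}
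\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva, Kizil and Ayala lift the control set of a linear control system on $SE(2)$ along a circle of phases. We determine how far such a lifting can go. An $m$-input linear system satisfying the Lie algebra rank condition on a connected Lie group $L$ lifts, with this condition preserved, to some extension of $L$ by an $n$-torus if and only if $n\le c:=m+h-b$. Here $b$ is the first Betti number of $L$ and $h$ is the dimension of the drift-invariant part of its second continuous cohomology. For $n>c$, the phases over a control set with nonempty interior can at best be set approximately. Along trajectories confined to a compact set, accuracy $\varepsilon$ takes time at least of order $\varepsilon^{-(n-c)/(c+r)}$, where $r$ is the rank of the part of $\pi_1(L)$ carried by that interior and $c+r\geq1$. Some extension attains this bound. For one input on $SE(2)$, with a derivation that is invertible on the translations, we also find the optimal exponent without confinement. It is $n$ if the derivation has nonzero trace and $(n-1)/3$ otherwise.
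\end{abstract}

\section{Introduction}

A simple cell of the primary visual cortex $V1$ responds to a position on the retina, to an orientation, and to further features such as phase. Citti and Sarti \cite{CS} encode position and orientation in the group $SE(2)$ of proper motions of the plane. Baspinar, Sarti and Citti \cite{BSC} add frequency and phase, which at a fixed frequency gives the group $SE(2)\times S^1$.

Da Silva, Kizil and Ayala \cite{DKA} study one-input linear control systems on this group. The derivation of the drift acts on the translations by a matrix $A$. Their main theorem states that, under the Lie algebra rank condition (LARC) and for $\det A\ne0$, the control set $\cC$ on $SE(2)$ lifts to the control set $\cC\times S^1$. In other words, an input that steers position and orientation can also steer a phase. We ask how many phases can be added in this way, if the base group is arbitrary and the extension need not be a direct product. We also ask what it costs to add more.

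It has long been known that controllability lifts along a compact connected fiber once accessibility of the total space is assumed; see San Martin and Crouch \cite{SMC}. For driftless systems, the description of fiber motion by holonomy is also classical \cite{KY,Lewis}. The recent results on control sets of linear systems in \cite{DS,DGO} concern accessible systems as well. Our questions are when an accessible lift exists, and what remains when there is none. To our knowledge they have not been answered before. The first is treated by adapting the classical construction of universal central extensions. The second uses badly approximable matrices \cite{Schmidt,KW}. Diophantine approximation has entered control theory in other ways, for instance for control sets of bilinear systems \cite{CRS} and for sharp cost estimates for the wave equation \cite{AS}.

Assume that the base system satisfies the LARC. We show that the largest number of phases compatible with the LARC is $c=m+h-b$ (Theorem \ref{capacity}). Beyond $c$, a control set with nonempty interior may still lift, but the time needed to set the phases blows up with the accuracy. We prove a logarithmic lower bound in general, and find the optimal power law for trajectories confined to a compact set (Theorem \ref{main}). For one input on $SE(2)$ with $\det A\neq0$ we find the optimal power law without confinement (Theorem \ref{se2}).

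These results also correct a point in \cite{DKA}. The phase equation $\dot\phi=a\theta+\beta u$ used there is defined for $a\ne0$ only after passing to the universal cover of $SE(2)$. On $SE(2)\times S^1$ itself no one-input system satisfies the LARC. Nevertheless, $\cC\times S^1$ is a control set exactly when the ratio of the phase and orientation speeds is irrational, and the golden ratio is asymptotically the fastest choice (Corollary \ref{golden}).

There are four sections. Section 2 fixes the terminology and recalls the facts we use. Section 3 describes all phase extensions of a linear system and counts the phases compatible with the LARC. Section 4 treats control sets and steering times, first in general and then over $SE(2)$.

\section{Set up}

Let $L$ be a connected Lie group and $\fl$ its Lie algebra of left-invariant vector fields. A linear control system (LCS) in the sense of \cite{AT} is
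$$\Sigma_L:\qquad \dot x=\mathcal X(x)+\sum_{j=1}^m u_jY_j(x),\qquad Y_j\in\fl,$$
where the flow $\varphi_t$ of $\mathcal X$ consists of automorphisms. Controls are piecewise constant, with values in a compact convex neighborhood $\Omega$ of $0\in\R^m$. The derivation $\cD$ is defined by $(d\varphi_t)_e=e^{t\cD}$. The LARC says that no proper $\cD$-invariant subalgebra contains all the $Y_j$. \emph{We always assume that the base system $\Sigma_L$ satisfies the LARC.}

The solutions satisfy $\Phi(t,x,u)=\varphi_t(x)\Phi(t,e,u)$. We write $\cO^\pm(x)$ for the positive and negative orbits, and $\cO^\pm_{\le T}(x)$ for the orbits up to time $T$. The group $\widehat L=L\rtimes_\varphi\R$ has Lie algebra
$$\widehat\fl=\fl\oplus\R\delta,\qquad [\delta,X]=\cD X .$$
If $x(t)$ is a trajectory, then $y(t)=\exp(-t\delta)x(t)$ solves the left-invariant equation
\begin{equation}\label{susp}
\dot y=\Bigl(-\delta+\sum_j u_jY_j\Bigr)(y)
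\end{equation}
on $\widehat L$. In particular, trajectories of bounded duration that start in a compact set stay in a compact set.

A \emph{control set} is a nonempty set $\cC$ that is maximal with the following two properties: from each $x\in\cC$ some forward trajectory stays in $\cC$, and $\cC\subset\mathrm{cl}\,\cO^+(x)$ for each $x\in\cC$. The LARC has these standard consequences (\cite[Chapter 3]{CK}, \cite[Chapters 3 and 4]{J}).
\begin{itemize}
\item[(F1)] The sets $\cO^\pm_{\le T}(x)$ have nonempty interior for $T>0$. If $x\in\inte\cO^+(x)$, then $x$ is interior to a control set.
\item[(F2)] If a control set $\cC$ has nonempty interior, then $\inte\cC$ is dense in $\cC$ and is contained in $\cO^+(x)$ for all $x\in\cC$. A trajectory with both endpoints in $\inte\cC$ stays in $\inte\cC$.
\item[(F3)] If the flow of the drift is periodic, then $\cO^+(x)$ is the whole group for every $x$.
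\end{itemize}

The torus $\T^n=\R^n/\Z^n$ carries the distance induced by the maximum norm.

\begin{definition}
An \emph{extension of $\Sigma_L$ with $n\ge1$ phases} is an $m$-input LCS $\Sigma_G$ on a connected Lie group $G$, with the same $\Omega$, together with a surjective homomorphism $\pi:G\to L$ whose kernel is $\T^n$ and which maps the drift and the input fields of $\Sigma_G$ to those of $\Sigma_L$.
\end{definition}

Since $\mathrm{Aut}(\T^n)$ is discrete, the kernel is central and is fixed by the flow of the drift. Hence $\Phi(t,gz,u)=\Phi(t,g,u)z$ for $z\in\T^n$.

The number theory we need is contained in the next lemma.

\begin{lemma}\label{dioph}
Let $n>c\geq0$ be integers.
\begin{enumerate}
\item Let $\Lambda$ be an abelian Lie group of dimension $c$, $Q\subset\Lambda$ a compact set, and $\chi:\Lambda\to\T^n$ a continuous homomorphism. There is $\kappa>0$ such that, if $E\subset\Lambda$ is covered by $J$ translates of $Q$ and $\chi(E)$ is $\varepsilon$-dense with $0<\varepsilon<1$, then $J\ge\kappa\,\varepsilon^{-(n-c)}$.
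\item Let $r\geq 0$ and $q=c+r\ge1$, and let $w_1,\dots,w_q$ be positive integers with sum $w$. There are a continuous homomorphism $\chi:\R^c\times\Z^r\to\T^n$ and $C>0$ such that the image of the box $\{0\le x_i\le N^{w_i}\}$ is $CN^{-w/(n-c)}$-dense for every integer $N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The map $\chi$ is smooth, so $\chi(Q)$ is covered by $O(\varepsilon^{-c})$ balls of radius $\varepsilon$. Thus $O(J\varepsilon^{-c})$ balls of radius $2\varepsilon$ cover $\T^n$, and we compare volumes.

2. Put $s=n-c$. There are a real $s\times q$ matrix $\Theta$ and $\kappa\in(0,1)$ with
$$|\Theta k-l|^{s}\,\max_i|k_i|^{w/w_i}\ge\kappa\qquad\text{for all } k\in\Z^q\setminus\{0\},\ l\in\Z^s.$$
This is the existence of badly approximable matrices; see \cite{Schmidt} for equal weights and \cite[Section 4]{KW} for arbitrary weights. The lattice
$$\bigl\{\bigl(N^{w/s}(\Theta k-l),\,N^{-w_1}k_1,\dots,N^{-w_q}k_q\bigr):\ k\in\Z^q,\ l\in\Z^s\bigr\}$$
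has covolume one and no nonzero vector of norm less than $\kappa^{1/s}$. By Minkowski's second theorem, its covering radius is at most an integer $R$ independent of $N$. Approximating $(N^{w/s}y,R,\dots,R)$, for any $y\in\R^s$, we find $k,l$ with
$$|\Theta k-l-y|\le RN^{-w/s},\qquad 0\le k_i<(3RN)^{w_i}.$$
Replacing $N$ by $\lfloor N/3R\rfloor$, we see that $\{\Theta k:0\le k_i<N^{w_i}\}$ is $CN^{-w/s}$-dense in $\T^s$.

Define $\chi(x)=(x_1,\dots,x_c,\Theta x)\bmod\Z^n$. Given a target $(y',y'')$ with $y'\in[0,1)^c$, take $x=(y',0)+k$, where $k$ is as above and $\Theta k$ approximates $y''-\Theta(y',0)$.
\end{proof}

\section{Phase extensions and their Lie algebras}

\subsection{Direct products over $SE(2)$}

We write $SE(2)=(\R/2\pi\Z)\ltimes\mathbb C$, with product
$$(\theta_1,v_1)(\theta_2,v_2)=(\theta_1+\theta_2,\ v_1+e^{i\theta_1}v_2).$$
A derivation acts on the translations by a matrix $A$ that commutes with rotations \cite[Section 3.1]{DKA}. We regard $A$ as a complex number, so that $\det A=|A|^2$ and $\tr A=2\,\mathrm{Re}\,A$.

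\begin{proposition}\label{product}
For every LCS on $G=SE(2)\times\T^n$, the phase equation has the form $\dot\phi=\sum_ju_j\beta_j$ with $\beta_j\in\R^n$. The LARC on $G$ requires $m\ge n+1$.
\end{proposition}

\begin{proof}
The commutator subgroup of $G$ is $\mathbb C$, and $G/\mathbb C$ is a torus. The drift induces a flow of automorphisms of this torus, which must be trivial. So the drift has no $\theta$ or $\phi$ component, and $\cD\fg\subset\mathbb C$. The span of $\mathbb C$ and the input fields is therefore a $\cD$-invariant subalgebra of dimension at most $m+2$, while $\dim G=n+3$.
\end{proof}

Thus the parameter $a$ of \cite{DKA} must vanish on $SE(2)\times S^1$. To do better we have to allow twisted extensions.

\subsection{Counting cocycles}

Fix a maximal compact subgroup $K\subset L$, with Lie algebra $\fk$. It is connected and $L/K$ is contractible. The first Betti number $b$ of $L$ equals the dimension of the center of $\fk$.

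Let $\delta_0=\int_K\mathrm{Ad}(k)\delta\,dk\in\delta+\fl$. The derivation $\cD_0=\mathrm{ad}(\delta_0)|_\fl$ vanishes on $\fk$ and commutes with $\mathrm{Ad}(K)$. Let $E^j$ be the space of $K$-invariant alternating $j$-forms on $\fl$ that vanish whenever an argument lies in $\fk$. With the Chevalley--Eilenberg differential $d$, these spaces form a complex on which $\cD_0$ acts. Its cohomology $H^*(\fl,\fk)$ is, by van Est's theorem, the continuous real cohomology of $L$.

\begin{definition}
Let $h$ be the dimension of the kernel of $\cD_0$ on $H^2(\fl,\fk)$. The \emph{phase capacity} of $\Sigma_L$ is
$$c=m+h-b.$$
\end{definition}

Let $\mathcal Z$ be the space of real $2$-cocycles $\omega$ of $\widehat\fl$ with $\omega(\fk,\cdot)=0$. Let $M$ be the space of $\mu\in\fl^*$ with $\mu([\fk,\fl])=0$. Since $[\widehat\fl,\widehat\fl]\subset\fl$ and $[\fk,\delta_0]=0$, we can define
$$\partial:M\to\mathcal Z\times\R^m,\qquad \partial\mu=\bigl(\mu([\cdot,\cdot]),\ \mu(Y_1),\dots,\mu(Y_m)\bigr).$$

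\begin{lemma}\label{count}
The subspace $\partial M$ has codimension $c$ in $\mathcal Z\times\R^m$. In particular $c\ge0$.
\end{lemma}

\begin{proof}
By Cartan's formula every $\omega\in\mathcal Z$ is $K$-invariant. It is determined by $\sigma=\omega|_{\fl\times\fl}\in E^2$ and $\nu=\omega(\delta_0,\cdot)|_\fl\in E^1$. Such a pair defines a cocycle exactly when
$$d\sigma=0\qquad\text{and}\qquad \nu([X,Y])=\sigma(\cD_0X,Y)+\sigma(X,\cD_0Y).$$
The forms $\sigma$ that occur are thus the closed ones whose class is killed by $\cD_0$. They form a space of dimension $h+\dim dE^1$. For each of them, $\nu$ is determined up to $\ker(d|_{E^1})$. Hence $\dim\mathcal Z=h+\dim E^1$.

Restriction maps $M$ onto the $K$-invariant functionals on $\fk$, as one sees by averaging, and its kernel is $E^1$. Hence $\dim M=b+\dim E^1$.

Finally, if $\partial\mu=0$, then $\ker\mu$ is a $\cD$-invariant subalgebra containing the $Y_j$. The LARC gives $\mu=0$, so $\partial$ is injective.
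\end{proof}

\subsection{The universal extension}

Choose a basis of a complement of $\partial M$. Collect its $c$ members into one $\R^c$-valued cocycle $\omega$ and vectors $\beta_1,\dots,\beta_m\in\R^c$. Define the Lie algebra $\widehat\fu=\widehat\fl\oplus\R^c$ by
$$[(X,z),(X',z')]=([X,X'],\omega(X,X')).$$
Let $U$ be the simply connected group of the ideal $\fu=\fl\oplus\R^c$. The derivation $\mathrm{ad}(\delta,0)|_\fu$ and the input fields $(Y_j,\beta_j)$ define an LCS $\Sigma_U$. The natural homomorphism $p:U\to L$ maps $\Sigma_U$ to $\Sigma_L$. Put $\Lambda=\ker p$, with identity component $\Lambda_0$.

\begin{proposition}\label{universal}
With this notation:
\begin{enumerate}
\item The group $\Lambda$ is central and is fixed by the flow of the drift. Moreover $\Lambda_0\simeq\R^c$, $\Lambda/\Lambda_0=\pi_1(L)$ and $\Lambda\simeq\R^c\times\pi_1(L)$.
\item The system $\Sigma_U$ satisfies the LARC.
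\item For every extension $\Sigma_G$ with $n$ phases there is a homomorphism $f:U\to G$ with $\pi f=p$ that maps $\Sigma_U$ to $\Sigma_G$. Put $\chi=f|_\Lambda:\Lambda\to\T^n$. Then $\Sigma_G$ satisfies the LARC if and only if $\chi(\Lambda_0)=\T^n$.
\item Every continuous homomorphism $\chi:\Lambda\to\T^n$ arises in this way.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The group $p^{-1}(K)$ is connected, because $U/p^{-1}(K)=L/K$ is simply connected. Since $\omega(\fk,\cdot)=0$, an element $(X,z)$ of its Lie algebra acts on $\widehat\fu$ as $\mathrm{ad}(X)\oplus0$. Hence each $y\in p^{-1}(K)$ acts as $\mathrm{Ad}(p(y))\oplus\mathrm{id}$. So $\Lambda$ acts trivially and is central in the connected group $\widehat U=U\rtimes\R$. This is the first assertion.

A connected normal Lie subgroup of a simply connected group is closed and simply connected, and the quotient is simply connected. Thus $\Lambda_0\simeq\R^c$ and $U/\Lambda_0$ is the universal cover of $L$. The subgroup $\Lambda_0$ splits off from $\Lambda$ because it is open and divisible.

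2. Let $\mathfrak h$ be the smallest invariant subalgebra containing the input fields. The LARC on $L$ gives $\mathfrak h+\R^c=\fu$. As $\R^c$ is central in $\widehat\fu$, it follows that $[\widehat\fu,\widehat\fu]\subset\mathfrak h$. Suppose that a functional $(X,z)\mapsto\ell(z)-\mu(X)$ vanishes on $\mathfrak h$. Then
$$\ell\circ\omega=\mu([\cdot,\cdot])\qquad\text{and}\qquad\ell(\beta_j)=\mu(Y_j).$$
The first equality shows that $\mu\in M$. So a linear combination of the chosen basis equals $\partial\mu$. This forces $\ell=0$ and then $\mu=0$. Hence $\mathfrak h=\fu$.

3. The group $\pi^{-1}(K)$ is compact, so the Lie algebra $\R^n$ of $\T^n$ has a $\pi^{-1}(K)$-invariant complement in $\widehat\fg$. Use it to write $\widehat\fg=\widehat\fl\oplus\R^n$, with cocycle $\omega'$ and input fields $(Y_j,\beta'_j)$. Invariance of the complement gives $\omega'(\fk,\cdot)=0$. Each coordinate of $(\omega',\beta')$ therefore lies in $\mathcal Z\times\R^m$, and there are linear maps $F:\R^c\to\R^n$ and $\mu:\fl\to\R^n$ with
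$$\omega'=F\omega+\mu([\cdot,\cdot]),\qquad \beta_j'=F\beta_j+\mu(Y_j).$$
Set $\mu(\delta)=0$. Then $(X,z)\mapsto(X,Fz+\mu(X))$ is a homomorphism $\widehat\fu\to\widehat\fg$. It matches the input fields, and it matches the generators of the drifts up to a central element. Its restriction to $\fu$ thus intertwines the derivations and integrates to the required $f$.

By item 2, the smallest invariant subalgebra of $\fg$ containing the input fields is $f_*\fu$. It projects onto $\fl$ and meets $\R^n$ in $f_*\R^c$. So it equals $\fg$ exactly when $\chi(\Lambda_0)=\T^n$.

4. Take $G=(U\times\T^n)/\{(\lambda,-\chi(\lambda)):\lambda\in\Lambda\}$, and let $f(y)$ be the class of $(y,0)$. By item 1, the system $\Sigma_U$, extended by zero on $\T^n$, descends to $G$.
\end{proof}

\subsection{The number of phases}

\begin{theorem}\label{capacity}
Let $\Sigma_L$ satisfy the LARC. It has an extension with $n$ phases that satisfies the LARC if and only if $n\le m+h-b$.
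\end{theorem}

\begin{proof}
By Proposition \ref{universal}, such an extension exists exactly when some continuous homomorphism $\R^c\times\pi_1(L)\to\T^n$ maps $\R^c$ onto $\T^n$. This means $n\le c$.
\end{proof}

\begin{corollary}\label{capse2}
For an $m$-input LCS satisfying the LARC on $SE(2)$, the capacity is $m-1$ if $\tr A\ne0$ and $m$ if $\tr A=0$. On the universal cover $\widetilde{SE(2)}$ it is $m$ and $m+1$, respectively.
\end{corollary}

\begin{proof}
On $SE(2)$ we have $K=SO(2)$, $b=1$ and $E^1=0$, and $E^2$ is spanned by the area form of $\mathbb C$. On the cover, $K$ is trivial and $b=0$. There all $2$-forms are closed, and the exact ones are those that vanish on $\mathbb C\times\mathbb C$. In both cases $H^2(\fl,\fk)$ is spanned by the class of the area form, which $\cD_0$ kills exactly when $\tr A=0$.
\end{proof}

\section{Linear control systems on phase extensions: Control sets and steering times}

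Let $\cC\subset L$ be a control set with nonempty interior, and fix $x_0\in\inte\cC$. A \emph{loop} is a trajectory of $\Sigma_L$ from $x_0$ to $x_0$. In an extension, the same control takes each $g\in\pi^{-1}(x_0)$ to $gz$, where $z\in\T^n$ does not depend on $g$. We call $z$ the \emph{phase shift} of the loop.

\begin{definition}
For $B\subset L$, let $\tau_B(\varepsilon)$ be the infimum of the times $T$ such that the phase shifts of the loops in $B$ of duration at most $T$ are $\varepsilon$-dense in $\T^n$. The \emph{steering time} is $\tau=\tau_L$.
\end{definition}

By (F2), moving $x_0$ changes $\tau$ by a bounded amount, and $\tau_B=\tau$ whenever $B\supset\cC$. The symbols $\gtrsim$ and $\lesssim$ denote inequalities valid for all small $\varepsilon$, up to positive constants that may depend on the extension, on $x_0$ and on $B$.

\subsection{Holonomy of loops}

Fix $y_0\in p^{-1}(x_0)$. The lift of a loop to $U$ that starts at $y_0$ ends at $y_0\lambda$, for some $\lambda\in\Lambda$ which we call its \emph{holonomy}. We write $\Lambda$ additively. Holonomies add under concatenation, and the phase shift in an extension is $\chi(\lambda)$.

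Let $S$ be the semigroup of all holonomies, and $S(T,B)$ the set of holonomies of loops in $B$ of duration at most $T$. Let $\Gamma$ be the image of $\pi_1(\inte\cC,x_0)$ in $\pi_1(L)$, and put
$$r=\mathrm{rank}\,\Gamma .$$

\begin{lemma}\label{hol}
The following hold.
\begin{enumerate}
\item There are $T_0>0$ and $\lambda_\pm\in\Lambda$ with $y_0\lambda_+\in\inte\cO^+_{\le T_0}(y_0)$ and $y_0\in\inte\cO^-(y_0\lambda_-)$.
\item The group $\Lambda'=S-S$ contains $\Lambda_0$, and $\Lambda'/\Lambda_0=\Gamma$.
\item For compact $B$ and $T\ge1$, the set $S(T,B)$ is covered by $O(T^{c+r})$ translates of a fixed compact subset of $\Lambda$.
\item For $T\geq 1$, the set $S(T,L)$ is covered by $e^{O(T)}$ such translates.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We argue as in the proof of the main theorem of \cite{DKA}. By (F1) on $U$, for small $t$ the set $\cO^+_{\le t}(y_0)$ contains a nonempty open set $W$ lying over $\inte\cC$. Choose $y\in W$ and a control that steers $p(y)$ to $x_0$. This control maps $W$ onto an open set that meets $y_0\Lambda$, which gives $\lambda_+$. The same argument in reverse time, followed by a translation by an element of $\Lambda$, gives $\lambda_-$.

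2. By item 1 the subgroup $\Lambda'$ is open in $\Lambda$. So it contains $\Lambda_0$, and $U/\Lambda'\to L$ is a covering. Let $x_0'$ be the class of $y_0$. By item 1 again, $x_0'$ is interior to its positive orbit, and so this orbit is open.

Let $R$ be the part of the orbit lying over $\inte\cC$. It projects onto $\inte\cC$ by (F2). If two points of $R$ lie over $x$, a control that steers $x$ to $x_0$ takes both to $x_0'$, so they coincide. Hence $R\to\inte\cC$ is a homeomorphism. Every closed curve in $\inte\cC$ therefore lifts to a closed curve in $U/\Lambda'$, that is, $\Gamma\subset\Lambda'/\Lambda_0$. The opposite inclusion holds because loops stay in $\inte\cC$.

3. Choose a compact set $B_1\subset U$ with $y_0\in B_1$ and $p(B_1)\supset B$. Let $B_2$ be a compact set containing all points reachable from $B_1$ in time at most one. Cut a lifted loop into at most $\lceil T\rceil$ pieces of duration at most one. Write the cutting points as $y_k\lambda_k$ with $y_k\in B_1$ and $\lambda_k\in\Lambda$, using $y_0$ at both ends.

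Since the dynamics commutes with $\Lambda$, each difference $\lambda_{k+1}-\lambda_k$ lies in the compact set $\Lambda\cap B_1^{-1}B_2$. So the holonomy has norm $O(T)$ in $\Lambda/\text{torsion}\simeq\R^c\times\Z^b$. It also lies in $\Lambda'\simeq\R^c\times\Gamma$, and the assertion follows.

4. Give $\widehat U$ a left-invariant Riemannian metric, with closed unit ball $V$. For a loop of duration $t\le T$ and holonomy $\lambda$, equation (\ref{susp}) shows that $y_0^{-1}\exp(-t\delta)y_0\lambda$ is at distance $O(T)$ from the identity. Hence so is $\lambda$. There is a finite set $F$ with $V^2\subset FV$, and then $V^k\subset F^{k-1}V$. So $S(T,L)$ is covered by $e^{O(T)}$ left translates of $V$. Each of them meets $\Lambda$ inside a translate of the compact set $\Lambda\cap V^2$.
\end{proof}

\begin{proposition}\label{lift}
Let $\Sigma_G$ be an extension with $n$ phases.
\begin{enumerate}
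\item If $\Sigma_G$ satisfies the LARC, loops of bounded duration produce every phase shift. Otherwise the phase shifts form a set of measure zero.
\item The set $\pi^{-1}(\cC)$ is a control set if and only if the phase shifts are dense in $\T^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. By Lemma \ref{hol}, we can scale the coordinates of $\Lambda_0$ so that $\lambda_++[0,1]^c\subset S(T_0,L)$. Concatenating $N$ such loops gives
\begin{equation}\label{cube}
N\lambda_++[0,N]^c\subset S(NT_0,B),
\end{equation}
for any $B$ containing $\cO^+_{\le T_0}(x_0)$. If $\chi(\Lambda_0)=\T^n$, the image of this cube is $\T^n$ for large $N$. Otherwise $\chi(\Lambda)$ is a countable union of null sets.

2. Suppose that $\chi(S)$ is dense, and let $g\in\pi^{-1}(\cC)$. By (F2), $\cO^+(g)$ meets the fiber over $x_0$. It is then dense in that fiber, and hence in every fiber over $\inte\cC$. So its closure contains $\pi^{-1}(\cC)$. A trajectory staying in $\cC$ lifts to one staying in $\pi^{-1}(\cC)$. A larger set with the two defining properties would project onto a set larger than $\cC$ with the same properties. Thus $\pi^{-1}(\cC)$ is a control set.

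Conversely, suppose that it is a control set, and let $V\subset\T^n$ be open and nonempty. The map $(y,z)\mapsto f(y)z$ from $U\times\T^n$ to $G$ is open. So $f(\inte\cO^-(y_0\lambda_-))V$ is an open set meeting the fiber over $x_0$, and it contains a point reachable from $f(y_0)$. From that point we can reach $f(y_0)\chi(\lambda_-)V$. Hence $\chi(S)$ meets $\chi(\lambda_-)+V$ for every $V$, so it is dense.
\end{proof}

\subsection{The cost of exceeding the capacity}

By Theorem \ref{capacity} and Proposition \ref{lift}, $c$ is the largest number of phases that can be set exactly. Our main result describes what happens beyond it.

\begin{theorem}\label{main}
Let $\Sigma_L$ satisfy the LARC, let $\cC$ be a control set with nonempty interior, and let $n>c$.
\begin{enumerate}
\item Every extension with $n$ phases satisfies $\tau(\varepsilon)\gtrsim\log(1/\varepsilon)$.
\item If $c+r=0$, then $\pi^{-1}(\cC)$ is not a control set of any extension.
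\item If $c+r\ge1$, then for every extension with $n$ phases and every compact $B\subset L$,
$$\tau_B(\varepsilon)\gtrsim\varepsilon^{-\frac{n-c}{c+r}}.$$
\item If $c+r\ge1$, there are an extension with $n$ phases and a compact $B\subset L$ such that $\pi^{-1}(\cC)$ is a control set and
$$\tau_B(\varepsilon)\lesssim\varepsilon^{-\frac{n-c}{c+r}}.$$
\end{enumerate}
When $\cC$ is relatively compact, items 3 and 4 hold for $\tau$ itself.
\end{theorem}

\begin{proof}
Items 1 and 3 follow from the first part of Lemma \ref{dioph}, applied to the coverings in items 4 and 3 of Lemma \ref{hol}. If $c+r=0$, then $\Lambda'$ is finite, and item 2 follows from Proposition \ref{lift}.

For item 4, Lemma \ref{hol} provides loops whose holonomies $\gamma_1,\dots,\gamma_r$ have $\Z$-independent classes in $\Gamma$. Increase $T_0$ so that it bounds their durations, and take a compact $B\supset\cO^+_{\le T_0}(x_0)$. By (\ref{cube}),
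$$N\lambda_++[0,N]^c+\sum_{i=1}^r\{0,\dots,N\}\gamma_i\ \subset\ S\bigl((r+1)NT_0,B\bigr).$$
The subgroup generated by $\Lambda_0$ and the $\gamma_i$ is open in $\Lambda$ and isomorphic to $\R^c\times\Z^r$. Define $\chi$ on it by the second part of Lemma \ref{dioph}, with all weights equal to one. Since $\T^n$ is divisible, $\chi$ extends to $\Lambda$, and the extension is continuous because the subgroup is open.

Proposition \ref{universal} gives a phase extension with this $\chi$. In it, loops in $B$ of duration $O(N)$ have $CN^{-(c+r)/(n-c)}$-dense phase shifts. This is the claimed bound, and $\pi^{-1}(\cC)$ is a control set by Proposition \ref{lift}.
\end{proof}

\begin{remark}
Item 1 cannot be improved in general. Let $U'$ be the simply connected group whose Lie algebra has the nonzero brackets $[H,X_\pm]=\pm X_\pm$ and $[X_+,X_-]=Z$. On $L=U'/\exp(\R Z)$ take zero drift, the input fields $H,X_+,X_-$ and $\Omega=[-1,1]^3$, so that $\cC=L$. For $s\in[0,1]$, the commutator of $\exp(tH)\exp(sX_+)\exp(-tH)$ and $\exp X_-$ is $\exp(se^tZ)$. It is reached in time at most $4t+4$.

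For $n\geq2$, take $\chi:\R\to\T^n$ from the second part of Lemma \ref{dioph}, and form the quotient of $U'\times\T^n$ as in Proposition \ref{universal}. This extension has $\tau(\varepsilon)\lesssim\log(1/\varepsilon)$, however large $n$ is.
\end{remark}

\subsection{One-input LCS on $SE(2)$}

We return to the base system of \cite{DKA}, with one input, the LARC and $\det A\ne0$. An automorphism brings it to the form $\dot\theta=\alpha u$, $\dot v=Av+u\eta e^{i\theta}$ \cite[Proposition 2.10]{DGO}. The LARC forces $\alpha\eta\ne0$. After rescaling $u$ and $v$ we have
\begin{equation}\label{normal}
\dot\theta=u,\qquad \dot v=Av+ue^{i\theta},\qquad u\in[u^-,u^+],\quad u^-<0<u^+.
\end{equation}
This system has exactly one control set $\cC$ with nonempty interior; see \cite{DGO} and \cite[Section 4.2]{DKA}. The \emph{winding number} of a loop is $\frac1{2\pi}\int u\,dt$.

\begin{lemma}\label{winding}
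The winding numbers of the loops of duration at most $T$ lie in the interval $\frac{T}{2\pi}[u^-,u^+]$. As $T\to\infty$, they include all integers in $(1-o(1))\frac{T}{2\pi}[u^-,u^+]$. In particular $r=1$.
\end{lemma}

\begin{proof}
The first assertion is clear. The variable $\zeta=e^{-i\theta}v$ satisfies $\dot\zeta=(A-iu)\zeta+u$. Take a constant control $\bar u\in(u^-,u^+)$ different from $0$ and $\mathrm{Im}\,A$. It has the periodic orbit $\zeta=-\bar u/(A-i\bar u)$, of period $2\pi/|\bar u|$. The linearization along this orbit is
$$\dot\theta_1=u_1,\qquad \dot\zeta_1=(A-i\bar u)\zeta_1+\frac{A}{A-i\bar u}\,u_1 .$$
Its three eigenvalues are distinct, and the input vector has a nonzero component in each eigenspace. So it is controllable, and every point $x$ of the orbit lies in $\inte\cO^+(x)$. By (F1) the orbit lies in $\inte\cC$.

Go from $x_0$ to this orbit, follow it $j$ times, and return. This gives loops of duration $t_0+2\pi j/|\bar u|$ and winding number $k_0+j\,\mathrm{sign}(\bar u)$, where $t_0$ and $k_0$ do not depend on $j\ge0$. Using both signs of $\bar u$, we obtain all but finitely many integers. The remaining ones are obtained by concatenation, in bounded time. Finally let $\bar u$ tend to $u^+$ and to $u^-$.
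\end{proof}

\begin{theorem}\label{se2}
Consider a one-input LCS on $SE(2)$ that satisfies the LARC and has $\det A\ne0$, written as in (\ref{normal}).
\begin{enumerate}
\item Let $\tr A\ne0$ and $n\ge1$. Every extension with $n$ phases has $\tau(\varepsilon)\gtrsim\varepsilon^{-n}$, and some extension has $\tau(\varepsilon)\lesssim\varepsilon^{-n}$.
\item Let $\tr A=0$. The equation
$$\dot\phi=\tfrac u2\,\mathrm{Im}(\bar ve^{i\theta}),\qquad \phi\in\T^1,$$
defines an extension with one phase in which every point can be reached from every other point.
\item Let $\tr A=0$ and $n\ge2$. Every extension with $n$ phases has $\tau(\varepsilon)\gtrsim\varepsilon^{-(n-1)/3}$, and some extension has $\tau(\varepsilon)\lesssim\varepsilon^{-(n-1)/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $\rho=\max|u^\pm|/|\mathrm{Re}\,A|$. Where $|v|>\rho$, the derivative of $|v|$ has the sign of $\mathrm{Re}\,A$. So on a periodic trajectory the maximum of $|v|$ is at most $\rho$, and all loops lie in one compact set. Since $c=0$ and $r=1$, Theorem \ref{main} applies.

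2. Now $c=r=1$. The space $\mathcal Z$ is spanned by the area form, and $\partial M=\{0\}\times\R$. So $U$ is the oscillator group $\R\times\mathbb C\times\R$, with product
$$(\theta_1,v_1,z_1)(\theta_2,v_2,z_2)=\Bigl(\theta_1+\theta_2,\ v_1+e^{i\theta_1}v_2,\ z_1+z_2+\tfrac12\mathrm{Im}(\bar v_1e^{i\theta_1}v_2)\Bigr).$$
The system $\Sigma_U$ consists of (\ref{normal}) and $\dot z=\frac u2\mathrm{Im}(\bar ve^{i\theta})$, and
$$\Lambda=\{(2\pi k,0,z):k\in\Z,\ z\in\R\}.$$
The flow $\varphi_t(\theta,v,z)=(\theta,e^{At}v,z)$ has period $P=2\pi/|A|$. By (F3), any two points of $U$ are joined by a trajectory. The quotient of $U$ by $\{(2\pi k,0,l):k,l\in\Z\}$ is the required extension.

3. Here $\cC=SE(2)$, and we take $x_0$ and $y_0$ to be the identities. Since $A$ is purely imaginary, $|v(t)|\le t\max|u^\pm|$. A loop of duration at most $T$ therefore has $|k|=O(T)$ and $|z|=O(T^2)$. So $S(T,L)$ is covered by $O(T^3)$ translates of a compact set, and Lemma \ref{dioph} gives the lower bound.

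For the upper bound, let $W=\cO^+_{\le P}(e)\subset U$. We can wait at $e$ with zero control, and $\varphi_P=\mathrm{id}$. Hence the product set $W^N$ equals $\cO^+_{\le NP}(e)$. These sets increase to $U$. If $y\in\inte W$ and $y^{-1}\in W^N$, then $W^{N+1}$ is a neighborhood of $e$. As $U$ is connected, every compact set lies in a power of $W$.

Choose $N_0$ such that $W^{N_0}$ contains $(2\pi,0,0)$ and all $(0,v,0)$ with $|v|\le1$. For $s\in[0,1]$, the commutator of $(0,sN,0)$ and $(0,iN,0)$ equals $(0,0,sN^2)$, and it lies in $W^{4NN_0}$. Therefore
$$\{(2\pi k,0,z):\ 0\le z\le N^2,\ k=0,\dots,N\}\ \subset\ S(5NN_0P,L).$$
Apply the second part of Lemma \ref{dioph} with weights $2$ and $1$. In the resulting extension, loops of duration $O(N)$ have $CN^{-3/(n-1)}$-dense phase shifts.
\end{proof}

In item 3, the exponent $(n-1)/3$ needs both large excursions and a twisted extension. Loops confined to a compact set have optimal exponent $(n-1)/2$, by Theorem \ref{main}. On the direct product $SE(2)\times\T^n$ the exponent is at least $n$, because by Proposition \ref{product} the phase shift depends only on the winding number.

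\begin{remark}
On $\widetilde{SE(2)}\times S^1$ the equation $\dot\phi=a\theta+\beta u$ of \cite{DKA} is well defined. Over (\ref{normal}) it satisfies the LARC when $a\ne0$. Indeed, the vectors $Y=(1,1,\beta)$, $\cD Y=(0,A,a)$, $\cD^2Y=(0,A^2,0)$ and $[Y,\cD^2Y]=(0,iA^2,0)$ form a basis. So the lifting asserted in \cite{DKA} holds on this cover. If $\tr A\neq0$, Corollary \ref{capse2} shows that no extension of that base system with two phases satisfies the LARC.
\end{remark}

For the group $SE(2)\times S^1$ itself we can also determine the best constant. By Proposition \ref{product}, a one-input LCS on it over (\ref{normal}) has $\dot\phi=\beta u/2\pi$, with $\phi\in S^1=\T^1$. One turn of the orientation shifts the phase by $\beta$ turns.

\begin{corollary}\label{golden}
For this system, $\cC\times S^1$ is a control set if and only if $\beta$ is irrational. In that case
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\tau(\varepsilon)\ \ge\ \frac{\pi}{u^+-u^-}\Bigl(1+\frac2{\sqrt5}\Bigr),$$
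with equality for $\beta=(1+\sqrt5)/2$.
\end{corollary}

\begin{proof}
By Lemma \ref{winding}, the phase shifts are the multiples $k\beta$ with $k\in\Z$. The first assertion thus follows from Proposition \ref{lift}.

Let $\beta$ be irrational, and let $g(N)$ be the largest gap left on $\T^1$ by $0,\beta,\dots,N\beta$. Graham and van Lint \cite{GvL} proved that $\limsup_N Ng(N)\ge1+2/\sqrt5$, with equality for the golden ratio. Let $N(\varepsilon)$ be the least $N$ with $g(N)\le2\varepsilon$. Since $N(\varepsilon)>N$ exactly when $2\varepsilon<g(N)$, we have
$$\limsup_{\varepsilon\to0}2\varepsilon N(\varepsilon)=\limsup_{N\to\infty}Ng(N).$$
The gaps of a block of consecutive multiples of $\beta$ depend only on its length. So Lemma \ref{winding} gives $\tau(\varepsilon)\sim2\pi N(\varepsilon)/(u^+-u^-)$, and the result follows.
\end{proof}

When $\tr A=0$ and $\beta$ is irrational, the whole group is a control set. The system is then controllable in the sense of \cite{DKA} although the LARC fails, so the LARC is not necessary in the final corollary of that paper.

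We close with a word on the cortical model. In the direct product, a single input ties the phase to the orientation, and finer phase resolution can only be obtained by more turns. In the oscillator extension, which is the same manifold with a different product, the phase instead records the area swept on the retinal plane, and it can be set exactly. By Corollary \ref{capse2}, exact control of a phase over $SE(2)$ with one input requires a drift that preserves this area.

\end{document}
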